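# Random Gabor Multipliers and Stable Recovery of Positive Semidefinite Matrices Near the Injectivity Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—About $4r(n-r)$ real linear measurements are needed to distinguish all positive semidefinite complex $n\times n$ matrices of rank at most $r\le n/2$. We show that $(1+\varepsilon)(4r(n-r)+n)$ suitably designed random measurements suffice, with high probability, to recover all of them by positive semidefinite least squares. The sensitivity to noise and to model error is bounded by a very large constant that depends only on $\varepsilon$. Hence, as $r\to\infty$, convex decoding and dimension-free stability together cost only a factor arbitrarily close to one over injectivity. For ranks proportional to $n$, the measurements are traces against Gabor multipliers with white Gaussian symbols, a Dirac analysis window, and a Gaussian synthesis window. For smaller ranks, they are assembled from such multipliers.**

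## I. Introduction

In compressive sensing (CS), the number of measurements that determines a signal is usually much smaller than the number from which an efficient algorithm recovers it stably [1]. The study of random Gabor multipliers by Tauböck, Rajbamshi, Balazs, and Abreu [2] illustrates this gap. They obtain uniqueness of $S$-sparse vectors from the minimal number $2S$ of measurements, but with an intractable decoder, and they examine convex decoding only by simulation. Eldar, Needell, and Plan [3] determined the corresponding uniqueness threshold for low-rank matrices.

We study this gap for positive semidefinite (PSD) matrices of rank at most $r\le n/2$, such as covariance matrices and quantum states. Three kinds of results are known.

- *Injectivity.* It can be achieved with $4r(n-r)$ real measurements, and $4r(n-r)-O(r\log n)$ are necessary for topological reasons [4], [5].
- *Exact recovery.* Measurements supported on antidiagonals allow exact recovery by semidefinite programming [6], and Kech [7] showed that $4r(n-r)+n-2r$ of them suffice. An algebraic decoder for general matrices is given in [8]. These constructions come without a dimension-free bound on the noise sensitivity.
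- *Stable recovery.* Convex programs are stable with $C_0rn$ random measurements, for a sufficiently large constant $C_0$ [9], [10]. With isotropic real Gaussian measurements and $r\ll n$, nuclear norm minimization needs about three times the number of degrees of freedom even for one fixed matrix [11], [12]. The injectivity threshold for all matrices is only about twice that number.

We obtain dimension-free stability, uniformly over all ranks, within a factor $1+\varepsilon$ of the count $4r(n-r)+n$. We know of no earlier scheme that approaches the injectivity threshold with an efficient and uniformly stable decoder when the rank is unbounded.

Our measurement matrices have a band-shaped variance profile. Band profiles also underlie spatial coupling [13], [14], which attains optimal rates for individual vectors with known empirical distribution. Our guarantee is a worst-case one and has a different mechanism. It is a quantitative form of the antidiagonal argument of [6], [7] and of Gröbner degenerations of determinantal varieties [15]. The volume computation uses Schur parameters [16], in the spirit of Hua's matrix integrals [17].

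### A. Notation

We write $\mathbb H_n$ for the real Euclidean space of Hermitian $n\times n$ matrices with inner product $\operatorname{tr}(XY)$. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The entrywise product is denoted by $\circ$. The number of negative eigenvalues of $H$ is $\nu(H)$; it does not increase under $H\mapsto RHR^{\mathsf H}$.

The matrix $H_{[r]}$ retains the $r$ eigenvalues of $H$ of largest modulus. It is a best rank-$r$ approximation in the nuclear norm, and

$$\|H-H_{[s]}\|_F\le \frac{\|H-H_{[r]}\|_*}{\sqrt{s-r+1}},\qquad s\ge r. \tag{1}$$

We put $d_n(r)=4r(n-r)$ for $r\le n/2$ and $d_n(r)=n^2$ otherwise.

Besides Gaussian concentration, we use the following standard facts [1], [18]. For $\alpha\le1$, the unit ball of a $k$-dimensional real normed space has an $\alpha$-net with at most $(3/\alpha)^k$ points. A standard Gaussian vector $\xi\in\mathbb R^k$ satisfies

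$$\mathbb P\big(\|\xi\|_2\le t\sqrt k\big)\le(\sqrt e\,t)^k. \tag{2}$$

The Gaussian width of a set $\mathcal R$ is $w(\mathcal R)=\mathbb E\sup_{x\in\mathcal R}\langle\xi,x\rangle$. For a real standard Gaussian matrix $\Gamma$ with $M$ rows, the Chevet–Gordon inequality states that

$$\mathbb E\sup_{x\in\mathcal R}\|\Gamma x\|_2\le\sqrt M\sup_{x\in\mathcal R}\|x\|_2+w(\mathcal R).$$

### B. Compressive Sensing of PSD Matrices

Given $A_1,\dots,A_M\in\mathbb H_n$, we observe an unknown $X\succeq0$ through

$$y=\mathcal A(X)+e,\qquad \mathcal A(X)=M^{-1/2}\big(\operatorname{tr}(A_kX)\big)_{k=1}^M .$$

We decode with the convex program

$$\text{(P+)}\qquad \tilde X\in\arg\min_{Z\succeq0}\|\mathcal A(Z)-y\|_2,$$

which requires neither the rank nor the noise level. Since $X$ is feasible,

$$\|\mathcal A(\tilde X-X)\|_2\le2\|e\|_2. \tag{3}$$

A noise bound is meaningful only after normalization. Our matrices satisfy $\mathbb E\|A_k\|_F^2\le n^2$, so they have no more energy than standard Gaussian elements of $\mathbb H_n$.

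## II. Gabor Systems and Gabor Multipliers

We regard $\mathbb C^n$ as the first $n$ coordinates of $\mathbb C^{2n}$. With $\omega=e^{\pi\mathrm i/n}$, the time-frequency shifts on $\mathbb C^{2n}$ are $(\pi(k,l)g)_i=\omega^{li}g_{i-k}$. The Gabor multiplier with analysis window $g^{(1)}$, synthesis window $g^{(2)}$, and symbol $m$ is

$$G_m=\sum_{\lambda\in\mathbb Z_{2n}^2}m_\lambda\,\pi(\lambda)g^{(2)}\big(\pi(\lambda)g^{(1)}\big)^{\mathsf H}.$$

We take $m\sim\mathcal{CN}(0,I)$, let $g^{(1)}$ be the Dirac vector at $0$, and put $g^{(2)}_d=(2n)^{-1/2}e^{-\beta d^2/n^2}$ for $|d|\le n$. Then

$$(G_m)_{ij}=g^{(2)}_{i-j}\sum_l m_{(j,l)}\,\omega^{l(i-j)}.$$

By unitarity of the Fourier transform, these entries are independent complex Gaussians. The upper left $n\times n$ block of $(G_m+G_m^{\mathsf H})/\sqrt2$ therefore has the form

$$A=\Phi\circ G,\qquad \Phi_{ij}=e^{-\beta(i-j)^2/n^2}, \tag{4}$$

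where $G$ is standard Gaussian in $\mathbb H_n$.

**Definition 1.** *The distribution of (4) is the* Gabor ensemble $\mathcal E_n(\beta)$.

Thus $\operatorname{tr}(AX)=\sqrt2\operatorname{Re}\operatorname{tr}(G_mX)$, with $X$ padded by zeros. If $X$ is the covariance of a random signal, this measures the correlation between the input and the output of the time-varying filter $G_m$.

## III. Main Results

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there are $\beta,C>0$ with the following property. Let $n\ge1$, $r\ge0$, and*

$$M\ge d_n(r)+n+\varepsilon n^2,$$

*and draw $A_1,\dots,A_M$ independently from $\mathcal E_n(\beta)$. With probability at least $1-2e^{-M}$, all $X,Z\succeq0$ satisfy*

$$\|Z-X\|_F\le C\big(\|X-X_{[r]}\|_F+\|\mathcal A(Z-X)\|_2\big).$$

*One can take $\beta$ and $\log C$ of order $\varepsilon^{-3}\log(2/\varepsilon)$.*

The excess $\varepsilon n^2$ is small relative to the threshold only when $r$ is proportional to $n$. The next theorem covers all ranks.

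**Theorem 2.** *For every $\varepsilon\in(0,1]$ there is $C>0$ with the following property. Let $1\le r\le n/2$ and*

$$M\ge(1+\varepsilon)\big(4r(n-r)+n\big).$$

*The random matrices $A_1,\dots,A_M$ constructed in Subsection V-C satisfy $\mathbb E\|A_k\|_F^2\le n^2$. With probability at least $1-4e^{-n}$, all $X,Z\succeq0$ satisfy*

$$\|Z-X\|_F+\frac{\|Z-X\|_*}{\sqrt r}\le C\left(\frac{\|X-X_{[r]}\|_*}{\sqrt r}+\|\mathcal A(Z-X)\|_2\right).$$

Taking $X=0$ shows that (P+) has a minimizer. By (3), every minimizer obeys

$$\|\tilde X-X\|_F\le C\big(r^{-1/2}\|X-X_{[r]}\|_*+2\|e\|_2\big),$$

simultaneously for all $X\succeq0$ and all $e$.

*Remark 1.* We have $n\le d_n(r)/(2r)$. By the lower bound of [5], the count $4r(n-r)+n$ is therefore asymptotically optimal as $r\to\infty$, even for noiseless recovery with unlimited computation.

Both theorems rest on the following proposition. The recovery error for a rank-$r$ matrix lies in the cone $\{\nu(H)\le r\}$, which has nonempty interior. Suitable entrywise weights make this cone look low-dimensional at a prescribed resolution $\delta$, and the size of the weights does not depend on the dimension.

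**Proposition 1.** *For every $\kappa\in(0,1]$ there is $\delta_0(\kappa)\in(0,1/e]$, with $\log(1/\delta_0)=O(\kappa^{-1}\log(2/\kappa))$, such that the following holds. For $0<\delta\le\delta_0$ and integers $p\ge1$ and $q,r\ge0$, put*

$$W_{ij}=\delta^{-(i-q)_+(j-q)_+/(\kappa p)^2},\qquad 1\le i,j\le p. \tag{5}$$

*Then the set*

$$\mathcal S_r=\{W\circ H:\ H\in\mathbb H_p,\ \nu(H)\le r,\ \|W\circ H\|_F\le1\}$$

*has a $2\delta$-net with at most $\delta^{-D}$ points, where $D=d_p(r)+p+4q^2+16\kappa p^2$.*

## IV. Proof of Proposition 1

For a complex matrix $B$, let $\Delta(B)=\det(I+B^{\mathsf H}B)$. Let $\Delta_{s,t}$ be the value of $\Delta$ on the upper left $s\times t$ corner of $B$, with $\Delta_{s,t}=1$ if $st=0$. By the Cauchy–Binet formula, $1\le\Delta_{s,t}\le\Delta(B)$.

**Lemma 1.** *There are smooth functions $J_{st}>0$ and $c_{st}$ of the entries of the $s\times t$ corner other than $B_{st}$, such that $z_{st}=(B_{st}-c_{st})/\sqrt{J_{st}}$ satisfies*

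$$J_{st}(1+|z_{st}|^2)=\frac{\Delta_{s,t}}{\Delta_{s-1,t-1}},\qquad \prod_{s,t}(1+|z_{st}|^2)=\Delta(B). \tag{6}$$

*Proof.* If $B'$ is the $s\times t$ corner, the Hermitian matrix $\begin{pmatrix}I&B'\\B'^{\mathsf H}&-I\end{pmatrix}$ has determinant $(-1)^t\Delta_{s,t}$. Its Schur complement with respect to the corresponding matrix for the $(s-1)\times(t-1)$ corner is

$$\begin{pmatrix}\Delta_{s,t-1}/\Delta_{s-1,t-1}&B_{st}-c_{st}\\ \overline{B_{st}-c_{st}}&-\Delta_{s-1,t}/\Delta_{s-1,t-1}\end{pmatrix},$$

where $c_{st}$ does not involve $B_{st}$. This complement has determinant $-\Delta_{s,t}/\Delta_{s-1,t-1}$, which gives the first identity with $J_{st}=\Delta_{s,t-1}\Delta_{s-1,t}/\Delta_{s-1,t-1}^2$. Consequently,

$$1+|z_{st}|^2=\frac{\Delta_{s,t}\Delta_{s-1,t-1}}{\Delta_{s,t-1}\Delta_{s-1,t}},$$

and the product telescopes. ∎

To prove the proposition, put

$$\ell=\log(1/\delta)\ge1,\qquad u=\kappa p,\qquad h=u/\sqrt\ell\le u,\qquad f(s)=(s-q)_+/h,$$

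so that $W_{ij}=e^{f(i)f(j)}$. We measure volume in $\mathbb H_p$ using the diagonal entries and the real and imaginary parts of the entries above the diagonal. Consider

$$\mathcal T=\{W\circ H+E:\ H,E\in\mathbb H_p,\ \nu(H)\le r,\ \|W\circ H\|_F\le\sqrt p/\delta,\ \|E\|_F\le\sqrt p\}.$$

Take a maximal subset $\mathcal N\subseteq\mathcal S_r$ with mutual distances greater than $2\delta$. It is a $2\delta$-net. After scaling by $\sqrt p/\delta$, its points are the centers of disjoint balls of radius $\sqrt p$ in $\mathcal T$. Each ball contains a cube of side $p^{-1/2}$, so

$$\operatorname{card}(\mathcal N)\le p^{p^2/2}\operatorname{vol}(\mathcal T). \tag{7}$$

*Step 1: Grouping the antidiagonals.* Call a position $(i,j)$ *regular* if $j-i\ge3u$ and $i+j\ge2q+3u$. Let $R$ be the number of regular positions. The remaining $F=p^2-2R$ real coordinates are called *free*. Their number satisfies

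$$F\le p+6up+\tfrac12(2q+3u)^2\le p+4q^2+15\kappa p^2. \tag{8}$$

To each antidiagonal $i+j=m$ containing a regular position, assign the *center* $\mu$, defined as the largest multiple of $\lceil h\rceil$ not exceeding $m$. Then $0\le m-\mu<h$ and $\mu/2-u>q$. There are at most $2p/h$ centers. Define the index sets

$$I_\mu^-=\{i:\ i<\mu/2-u\},\qquad I_\mu^+=\{j:\ j>\mu/2+u\}$$

within $\{1,\dots,p\}$. Every regular position with center $\mu$ lies in $I_\mu^-\times I_\mu^+$. Moreover, $I^-_\mu$ lies below $m/2$ and $I_\mu^+$ lies above $m/2$. The smaller of these sets therefore has at most $k_m$ elements, where $k_m$ is the number of pairs $i<j$ with $i+j=m$.

For $s\ge1$, we have $k_m\ge s$ exactly when $2s+1\le m\le2p-2s+1$. Hence

$$2\sum_m\min(r,k_m)=2\sum_{s=1}^r(2p-4s+1)_+\le d_p(r). \tag{9}$$

*Step 2: A congruence for each center.* Fix $\mu$ and define

$$a(x)=\tfrac12f(\mu/2)^2+\int_{\mu/2}^xf'(s)f(\mu-s)\,ds,\qquad \Theta^\mu(x,y)=f(x)f(y)-a(x)-a(y).$$

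Differentiation shows that $\Theta^\mu$ vanishes on $x+y=\mu$ and that $\partial_x\Theta^\mu=f'(x)(f(y)-f(\mu-x))$ almost everywhere. Thus $\Theta^\mu(x,y)$ is the integral of $f'(s)f'(t)$ over the triangle with vertices $(x,y)$, $(\mu-y,y)$, and $(x,\mu-x)$. This has three consequences:

- $\Theta^\mu\ge0$ everywhere.
- $\Theta^\mu\le1/2$ at regular positions with center $\mu$.
- $\Theta^\mu\ge u^2/h^2=\ell$ on $I_\mu^-\times I_\mu^-$ and on $I_\mu^+\times I_\mu^+$.

For the last statement, note that the triangle contains $[\mu/2-u,\mu/2]^2$ or $[\mu/2,\mu/2+u]^2$, where the integrand equals $h^{-2}$.

*Step 3: A determinant bound.* For $Y\in\mathbb H_p$, let $B^\mu$ be the matrix with entries $e^{-\Theta^\mu(i,j)}Y_{ij}$, where $(i,j)\in I_\mu^-\times I_\mu^+$. We order its rows by decreasing $i$ and its columns by increasing $j$.

Suppose $Y=W\circ H+E\in\mathcal T$. The matrix with entries

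$$e^{-\Theta^\mu(i,j)}W_{ij}H_{ij}=e^{a(i)}H_{ij}e^{a(j)},\qquad i,j\in I_\mu^-\cup I_\mu^+,$$

has at most $r$ negative eigenvalues. By Step 2, its two diagonal blocks have total squared Frobenius norm at most $p$. It is therefore within squared Frobenius distance $2p$ of $\begin{pmatrix}0&B^\mu\\(B^\mu)^{\mathsf H}&0\end{pmatrix}$.

The nonzero eigenvalues of this last matrix are $\pm\sigma_s$, where $\sigma_1\ge\sigma_2\ge\dots$ are the nonzero singular values of $B^\mu$. The Hoffman–Wielandt inequality and the bound $\|Y\|_F\le2\sqrt p/\delta$ give

$$\sum_{s>r}\sigma_s^2\le2p,\qquad \sum_s\sigma_s^2\le2p/\delta^2.$$

Use $\log(1+\sigma_s^2)\le2\ell+\delta^2\sigma_s^2$ for $s\le r$, and $\log(1+\sigma_s^2)\le\sigma_s^2$ otherwise. For every $m$ with center $\mu$, we obtain

$$\log\Delta(B^\mu)\le2\ell\min(r,k_m)+4p\le5p\ell. \tag{10}$$

*Step 4: Change of variables.* Keep the free coordinates of $Y$. Replace each regular entry $Y_{ij}$ by the parameter $z_{ij}$ that Lemma 1 assigns to this entry in $B^\mu$, where $\mu$ is its own center. Write $J_{ij}$ for the corresponding factor.

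Apart from $Y_{ij}$, this parameter depends only on entries $Y_{i'j'}$ with $0<j'-i'<j-i$. So the substitution is a triangular diffeomorphism, even though different entries use different centers. Its volume element is

$$dY=dY_{\rm free}\prod_{(i,j)\ \rm regular}e^{2\Theta^\mu(i,j)}J_{ij}(1+|z_{ij}|^2)\,\frac{dz_{ij}}{1+|z_{ij}|^2}.$$

The regular positions on one antidiagonal are consecutive entries of a diagonal of $B^\mu$. By the first identity in (6), the product of their factors $J_{ij}(1+|z_{ij}|^2)$ telescopes and is at most $\Delta(B^\mu)$. There are at most $2p$ antidiagonals. By (9) and (10), we have on $\mathcal T$

$$\prod_{\rm regular}e^{2\Theta^\mu(i,j)}J_{ij}(1+|z_{ij}|^2)\le e^{9p^2}\delta^{-d_p(r)}.$$

The second identity in (6), applied once for each center, gives

$$\sum_{\rm regular}\log(1+|z_{ij}|^2)\le\Lambda:=10p\,\ell^{3/2}/\kappa.$$

The substitution $t=\log(1+|z|^2)$ carries the measure $dz/(1+|z|^2)$ to $\pi\,dt$. The region defined by the last inequality thus has measure

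$$\frac{(\pi\Lambda)^R}{R!}\le p^{-R}e^{p^2}\big(10\pi\ell^{3/2}/\kappa\big)^{p^2/2},$$

where we used $p^{2R}/R!\le e^{p^2}$.

The free coordinates lie in a Euclidean ball of radius $2\sqrt p/\delta$. Its volume is at most

$$\delta^{-F}e^{4\pi p^2}\int_{\mathbb R^F}e^{-\pi p\|x\|_2^2}\,dx=\delta^{-F}e^{4\pi p^2}p^{-F/2}.$$

Since $R+F/2=p^2/2$, the powers of $p$ cancel in (7). For an absolute constant $C_1$, this yields

$$\operatorname{card}(\mathcal N)\le\delta^{-d_p(r)-F}\big(C_1\ell^{3/2}/\kappa\big)^{p^2/2}.$$

The last factor is at most $\delta^{-\kappa p^2}$ once $\ell$ exceeds a sufficiently large absolute multiple of $\kappa^{-1}\log(2/\kappa)$. Now (8) completes the proof. ∎

## V. Proofs of the Theorems

### A. From Covering Numbers to Stability

**Lemma 2.** *Let $\mathcal S\subseteq\mathcal N+\delta\mathcal R$ be a set of unit vectors in a Euclidean space, with $\operatorname{card}(\mathcal N)\le\delta^{-D}$. Suppose $\mathcal R$ lies in the centered ball of radius $B\ge1$ and $w(\mathcal R)\le B\sqrt M$. Let $\theta\in(0,1]$, $M\ge(1+\theta)D$, and $\delta\le(50B)^{-2/\theta}$. If $\mathcal G$ has $M$ rows and independent $\mathrm N(0,1/M)$ entries, then, with probability at least $1-2e^{-M}$,*

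$$\sup_{x\in\mathcal R}\|\mathcal Gx\|_2\le4B,\qquad \inf_{x\in\mathcal S}\|\mathcal Gx\|_2\ge\delta.$$

*Proof.* The Chevet–Gordon inequality and Gaussian concentration give the first bound, except with probability $e^{-2M}$. We may discard all points of $\mathcal N$ of norm less than $1/2$. By (2), the probability that a remaining point has an image of norm at most $5B\delta$ is bounded by

$$\delta^{-D}(17B\delta)^M\le(17B\delta^{\theta/2})^M\le e^{-M}.$$

The second bound follows from the triangle inequality. ∎

### B. Proof of Theorem 1

Put $\kappa=\varepsilon/32$, $\theta=\varepsilon/6$, $B=2/\sqrt\varepsilon$, and

$$\delta=\min\{\delta_0(\kappa),(50B)^{-2/\theta}\},\qquad \beta=\frac{\log(1/\delta)}{2\kappa^2}.$$

For $p=n$ and $q=0$, the weights (4) and (5) satisfy $\Phi_{ij}=e^{-\beta i^2/n^2}W_{ij}e^{-\beta j^2/n^2}$. Invertible congruences preserve $\nu$, so Proposition 1 also holds with $\Phi$ in place of $W$. Its exponent is $D=d_n(r)+n+\varepsilon n^2/2\le3n^2$, and hence $M\ge(1+\theta)D$.

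We have $\mathcal A(H)=\mathcal G(\Phi\circ H)$. Apply Lemma 2, taking for $\mathcal R$ the ball of radius $2$ in $\mathbb H_n$, whose width is at most $2n\le B\sqrt M$. With probability at least $1-2e^{-M}$, we get $\|\mathcal A\|\le2B$ and

$$\|\mathcal A(H)\|_2\ge\delta\|\Phi\circ H\|_F\ge\delta e^{-\beta}\|H\|_F\qquad\text{whenever }\nu(H)\le r.$$

The choice $H=Z-X_{[r]}$ yields

$$\|Z-X\|_F\le\|X-X_{[r]}\|_F+\delta^{-1}e^\beta\big(\|\mathcal A(Z-X)\|_2+2B\|X-X_{[r]}\|_F\big).\qquad∎$$

### C. Proof of Theorem 2

We choose the following constants in order. Each depends only on $\varepsilon$:

$$\gamma=\frac\varepsilon{50},\quad \alpha=\frac{\sqrt\gamma}{100},\quad Q=2\Big\lceil\frac{10}\gamma\log\frac3\alpha\Big\rceil,\quad L=\Big\lceil\frac{Q^2}\gamma\Big\rceil,\quad \kappa=\frac\gamma L,\quad B=71\sqrt L,$$

$$\delta=\min\{\delta_0(\kappa),(50B)^{-6/\varepsilon}\},\quad w_*=\delta^{-1/\kappa^2},\quad \eta=\frac{\alpha^2\delta}{4\sqrt L},\quad \zeta=\frac{\delta\sqrt\gamma}{2w_*}.$$

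Suppose first that $Lr>\gamma n$. We use the ensemble of Theorem 1 with $\varepsilon'=\gamma^2/L$ and rank $r'=r+\lfloor\gamma r\rfloor$. This is permissible because $d_n(r')\le(1+\gamma)d_n(r)$ and $\varepsilon'n^2\le\gamma d_n(r)$. The conclusion follows from (1) and $\|H\|_*\le\sqrt{Lr/\gamma}\,\|H\|_F$.

From now on, assume $Lr\le\gamma n$. Put

$$q=Qr,\qquad b=Lr,\qquad p=q+b,\qquad K=\lceil(1+\gamma)n/b\rceil,\qquad N=Kb.$$

Then $(1+\gamma)n\le N\le(1+2\gamma)n$, $q\le\gamma b$, and $q^2\le\gamma rb$.

Let $\Psi\in\mathbb C^{N\times n}$ be a uniformly random isometry with row blocks $\Psi_1,\dots,\Psi_K\in\mathbb C^{b\times n}$. Let $W$ be given by (5), and let $V$ be its lower right $b\times b$ block. The entries of $V$ lie in $[1,w_*]$, and all other entries of $W$ equal $1$. We define

$$A_k=\frac1{3w_*}\Big(\sqrt K\sum_{t=1}^K\Psi_t^{\mathsf H}(V\circ G_{k,t})\Psi_t+\eta G_{k,0}\Big), \tag{11}$$

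where $G_{k,t}\in\mathbb H_b$ and $G_{k,0}\in\mathbb H_n$ are standard Gaussian, independent of each other and of $\Psi$. Up to a diagonal congruence, each $V\circ G_{k,t}$ belongs to a Gabor ensemble. We have

$$\mathbb E\|A_k\|_F^2\le\frac{N^2w_*^2+n^2}{9w_*^2}\le n^2.$$

With $H_t=\Psi_tH\Psi_t^{\mathsf H}$, the measurement map factors as $\mathcal A=(3w_*)^{-1}\mathcal G\mathcal W$, where $\mathcal G$ is as in Lemma 2 and

$$\mathcal W(H)=\big((\sqrt K\,V\circ H_t)_{t=1}^K,\ \eta H\big).$$

The slight redundancy of $\Psi$ enters through the next lemma, an analytic relative of the subspace designs of [19].

**Lemma 3.** *With probability at least $1-2e^{-N}$, the following holds for all rank-$r$ orthogonal projections $P_1,\dots,P_K$ on $\mathbb C^b$. The matrix $\Sigma=\sum_t\Psi_t^{\mathsf H}(I-P_t)\Psi_t$ has fewer than $q/2$ eigenvalues in $[0,\alpha^2]$.*

*Proof.* Put $k=q/2$ and $s=N-n\ge\gamma N/2$. Realize the range of $\Psi$ as the kernel of a complex standard Gaussian matrix $\Gamma\in\mathbb C^{s\times N}$. Except with probability $e^{-N}$, we have $\|\Gamma\|\le4\sqrt N$.

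Write $\bigoplus_tP_t=OO^{\mathsf H}$, where $O$ is block diagonal with isometric $b\times r$ blocks. If the assertion fails, there is an isometry $T\in\mathbb C^{N\times k}$ with $\Gamma T=0$ and $\|T-OO^{\mathsf H}T\|\le\alpha$.

Approximate $O$ and $O^{\mathsf H}T$ by points of $\alpha$-nets of the respective operator norm unit balls. The product $T'$ of these points satisfies $\|T-T'\|\le3\alpha$, so its singular values are at least $1/2$. It belongs to a fixed set of at most $(3/\alpha)^{2Nr+2Krk}\le(3/\alpha)^{4Nr}$ matrices. Moreover, $\|\Gamma T'\|_F\le12\alpha\sqrt{Nk}$.

For each fixed $T'$ with singular values at least $1/2$, the last inequality has probability at most $e^{-sk}$. This follows from (2) in dimension $2sk$, since $24\alpha\sqrt N\le\sqrt s/e$. By the choice of $Q$, the union bound gives $(3/\alpha)^{4Nr}e^{-sk}\le e^{-N}$. ∎

Fix a matrix $\Psi$ with this property. We consider all matrices of the form

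$$H=Z-U-E,\qquad Z,U,E\succeq0,\qquad \operatorname{rank}U\le r. \tag{12}$$

*Step 1: The spectral tail.* Choose $P_t$ with $P_t\Psi_tU=\Psi_tU$. Then $\operatorname{tr}(\Sigma U)=0$ and $0\preceq\Sigma\preceq I$. Hence

$$\operatorname{tr}(\Sigma Z)\le\sum_t\|H_t\|_*+\operatorname{tr}E\le\sqrt b\,\|\mathcal W(H)\|_2+\operatorname{tr}E.$$

Lemma 3 and Ky Fan's principle give $\|Z-Z_{[q/2]}\|_*\le\alpha^{-2}\operatorname{tr}(\Sigma Z)$. Since $q/2+r\le q-r$, it follows that

$$\|H-H_{[q-r]}\|_*\le2\alpha^{-2}\big(\sqrt b\,\|\mathcal W(H)\|_2+\operatorname{tr}E\big). \tag{13}$$

Let $\mathcal S$ consist of all unit vectors $\mathcal W(H)$ for which (12) holds with $\operatorname{tr}E\le\zeta\sqrt r$. In Steps 2 and 3 we cover $\mathcal S$. For its elements, (1), (13), and the choice of $\eta$ give

$$\|\eta(H-H_{[q]})\|_*\le\delta\sqrt r,\qquad \|\eta(H-H_{[q]})\|_F\le\delta. \tag{14}$$

*Step 2: A joint cover of the two components.* Covering the two components of $\mathcal W(H)$ separately would count degrees of freedom twice. Instead, we attach the leading eigenvectors of $H$ to each block.

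Choose orthonormal eigenvectors $\Omega\in\mathbb C^{n\times q}$ with $H_{[q]}=H\Omega\Omega^{\mathsf H}$, and put

$$R_t=\begin{pmatrix}\eta\,\Omega^{\mathsf H}\\ \sqrt K\,\Psi_t\end{pmatrix},\qquad Y_t=W\circ(R_tHR_t^{\mathsf H})=\begin{pmatrix}\eta^2\Omega^{\mathsf H}H\Omega&\eta\sqrt K\,\Omega^{\mathsf H}H\Psi_t^{\mathsf H}\\ \eta\sqrt K\,\Psi_tH\Omega&K\,V\circ H_t\end{pmatrix}.$$

Since $\Psi$ is an isometry,

$$\sum_t\|Y_t\|_F^2\le3K,\qquad \sum_t\operatorname{tr}(R_tER_t^{\mathsf H})\le2K\zeta\sqrt r.$$

Split $R_tER_t^{\mathsf H}=E_t'+E_t''$ spectrally, where $E_t'$ carries the eigenvalues greater than $2\zeta/(\gamma\sqrt r)$. Then

$$\sum_t\operatorname{rank}E_t'\le\gamma Kr,\qquad \sum_t\|W\circ E_t''\|_F^2\le\frac{4Kw_*^2\zeta^2}\gamma=K\delta^2.$$

Define

$$Y_t'=Y_t+W\circ E_t'',\qquad r_t=r+\operatorname{rank}E_t',\qquad a_t=\lfloor\|Y_t'\|_F\rfloor+1.$$

Since $Y_t'=W\circ(R_t(Z-U)R_t^{\mathsf H}-E_t')$, the matrix $Y_t'/a_t$ belongs to the set $\mathcal S_{r_t}$ of Proposition 1. Furthermore,

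$$\sum_tr_t\le(1+\gamma)Kr,\qquad \sum_ta_t^2\le9K,\qquad \sum_ta_t\le3K.$$

There are at most $2^{2Kr+3K}\le\delta^{-Kr}$ possible pairs of sequences $(r_t)$, $(a_t)$. For each pair, take the product of the nets from Proposition 1, scaled by the numbers $a_t$. Using $d_p(r_t)\le4pr_t$, we obtain a fixed family of at most $\delta^{-D_1}$ tuples $(\hat Y_t)$, where

$$D_1=4(1+\gamma)Kpr+K(p+4q^2+16\kappa p^2)+Kr.$$

For every element of $\mathcal S$, one of these tuples satisfies

$$\Big(\sum_t\|Y_t-\hat Y_t\|_F^2\Big)^{1/2}\le\delta\sqrt K+6\delta\sqrt K=7\delta\sqrt K. \tag{15}$$

*Step 3: A cover of $\mathcal S$.* By (15), the lower right blocks of the matrices $\hat Y_t/\sqrt K$ approximate the first component of $\mathcal W(H)$ within $7\delta$. Stack their lower left blocks and apply $\Psi^{\mathsf H}$. This gives a matrix $\hat F\in\mathbb C^{n\times q}$ with $\|\eta H\Omega-\hat F\|_F\le7\delta$.

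For each tuple, fix a rank-$q$ orthogonal projection $\hat P$ with $\hat P\hat F=\hat F$. Then $\|(I-\hat P)\eta H_{[q]}\|_F\le7\delta$. Thus $\eta H_{[q]}$ is within $14\delta$ of $\hat P\eta H_{[q]}\hat P$, which lies in the unit ball of the $q^2$-dimensional space $\hat P\mathbb H_n\hat P$. This ball has a $\delta$-net with at most $\delta^{-2q^2}$ points. The resulting error in $\eta H_{[q]}$ has rank at most $2q$ and Frobenius norm at most $15\delta$.

Together with (14), this proves $\mathcal S\subseteq\mathcal N+\delta\mathcal R$, where $\operatorname{card}(\mathcal N)\le\delta^{-D}$ with $D=D_1+2q^2$, and

$$\mathcal R=\big\{(x,T)\in(\mathbb H_b)^K\times\mathbb H_n:\ \|x\|_2\le7,\ \|T\|_F\le16,\ \|T\|_*\le16\sqrt{2q}\big\}.$$

*Step 4: Conclusion.* The set $\mathcal R$ has radius at most $18$. A standard Gaussian $G\in\mathbb H_n$ satisfies $\mathbb E\|G\|\le4\sqrt n$. Since $M\ge2rn$,

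$$w(\mathcal R)\le7\sqrt{Kb^2}+64\sqrt{2qn}\le71\sqrt{2Lrn}\le B\sqrt M.$$

Our choices give $Kp\le(1+4\gamma)n$, $\kappa p\le2\gamma r$, $r\le\gamma p$, and $q^2\le\gamma rp$. Using also $r\le\gamma n$, we find

$$D\le Kp\,(4r+1+43\gamma r)\le(1+20\gamma)\big(4r(n-r)+n\big).$$

Hence $M\ge(1+\varepsilon/3)D$, and Lemma 2 applies with $\theta=\varepsilon/3$. With probability at least $1-2e^{-M}$, we have $\|\mathcal Gx\|_2\ge\delta$ for all $x\in\mathcal S$.

Now take any nonzero $H$ of the form (12). Either $\operatorname{tr}E>\zeta\sqrt r\,\|\mathcal W(H)\|_2$, or the normalization of $\mathcal W(H)$ belongs to $\mathcal S$. In both cases,

$$\|\mathcal W(H)\|_2\le\frac{3w_*}\delta\|\mathcal A(H)\|_2+\frac{\operatorname{tr}E}{\zeta\sqrt r}.$$

Finally, $\|H\|_F\le\eta^{-1}\|\mathcal W(H)\|_2$ and $\|H\|_*\le\sqrt q\,\|H\|_F+\|H-H_{[q-r]}\|_*$, where the last term is bounded by (13). Taking $U=X_{[r]}$ and $E=X-X_{[r]}$ proves the asserted inequality. The total failure probability is at most $2e^{-N}+2e^{-M}\le4e^{-n}$. ∎

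## VI. Discussion

For PSD matrices of growing rank, injectivity and stable convex recovery have the same first-order threshold, provided that the measurements may be designed. In the proportional regime, a wide Gaussian window in a random Gabor multiplier is all the design that is required.

The results have three limitations. First, the constants are far too large to predict practical performance at small $\varepsilon$, and we do not know their optimal growth. Second, for bounded $r$ our count is about $(4r+1)n$, whereas the injectivity threshold is about $4rn$. Third, the proof uses positivity in an essential way, since positivity confines the error to the cone $\{\nu(H)\le r\}$. We prove nothing here about general indefinite or rectangular matrices, or about $\ell_1$-recovery in the vector setting of [2].

## References

[1] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

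[2] G. Tauböck, S. Rajbamshi, P. Balazs, and L. D. Abreu, "Random Gabor multipliers and compressive sensing," in *Proc. SampTA*, 2019.

[3] Y. C. Eldar, D. Needell, and Y. Plan, "Uniqueness conditions for low-rank matrix recovery," *Appl. Comput. Harmon. Anal.*, vol. 33, no. 2, pp. 309–314, 2012.

[4] T. Heinosaari, L. Mazzarella, and M. M. Wolf, "Quantum tomography under prior information," *Commun. Math. Phys.*, vol. 318, pp. 355–374, 2013.

[5] M. Kech, P. Vrana, and M. M. Wolf, "The role of topology in quantum tomography," *J. Phys. A*, vol. 48, 265303, 2015.

[6] J. Chen, H. Dawkins, Z. Ji, N. Johnston, D. Kribs, F. Shultz, and B. Zeng, "Uniqueness of quantum states compatible with given measurement results," *Phys. Rev. A*, vol. 88, 012109, 2013.

[7] M. Kech, "Explicit frames for deterministic phase retrieval via PhaseLift," *Appl. Comput. Harmon. Anal.*, vol. 45, no. 2, 2018.

[8] M. A. Forbes and A. Shpilka, "On identity testing of tensors, low-rank recovery and compressed sensing," in *Proc. STOC*, 2012.

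[9] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[10] M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege, "Stable low-rank matrix recovery via null space properties," *Inf. Inference*, vol. 5, no. 4, 2016.

[11] S. Oymak and B. Hassibi, "New null space results and recovery thresholds for matrix rank minimization," arXiv:1011.6326, 2010.

[12] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, no. 3, 2014.

[13] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 021005, 2012.

[14] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

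[15] J. Herzog and N. V. Trung, "Gröbner bases and multiplicity of determinantal and Pfaffian ideals," *Adv. Math.*, vol. 96, pp. 1–37, 1992.

[16] T. Constantinescu, *Schur Parameters, Factorization and Dilation Problems*. Birkhäuser, 1996.

[17] L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*. American Mathematical Society, 1963.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] V. Guruswami and C. Xing, "List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound," in *Proc. STOC*, 2013.
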